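\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Poi}{\mathsf{C}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}

\title{Sampling under One-Sided Smoothness and Isoperimetry\\ Cannot Be Parallelized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many adaptive rounds are needed to sample a density $e^{-f}$ on $\R^d$ that has Cheeger coefficient $\psi$ and satisfies $\nabla^2 f\preceq LI$. To reach total variation distance $\epsilon$ from an $M$-warm start, with $\log(M/\epsilon)\le d$, every algorithm needs $\widetilde\Omega\big(\frac{Ld}{\psi^2}\log\frac M\epsilon\big)$ rounds, even if each round evaluates all derivatives of $f$ at polynomially many points. Random-walk Metropolis attains this bound with one function value per round. When only the mode is given, the complexity is $\widetilde\Theta(Ld^2/\psi^2)$, quadratic in the dimension. In particular, the rate $(L\Upsilon)^{1/2}/\psi^2$ stated by Chen and Gatmiry for the Metropolis-adjusted Langevin algorithm, where $\Upsilon$ bounds the trace of the Hessian, is unattainable under one-sided smoothness. We also prove that this rate does hold without log-concavity, up to logarithms, once the Hessian is bounded on both sides.
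\end{abstract}

\section{Introduction}

This paper asks how fast a density $\mu\propto e^{-f}$ on $\R^d$ can be sampled when all that is known is an isoperimetric inequality and an upper bound on the Hessian of $f$. Chen and Gatmiry~\cite{CG} raised the question for the Metropolis-adjusted Langevin algorithm (MALA). For Cheeger coefficient $\psi$, smoothness $L$ and $\trace\nabla^2f\le\Upsilon$, they state a mixing time with leading term $(L\Upsilon)^{1/2}\psi^{-2}\log(M/\epsilon)$, extending the log-concave bounds of~\cite{CLA,WSC}. Their formal definition of smoothness is the one-sided bound $\nabla^2f\preceq LI$, while their abstract refers to the operator norm. The two agree for convex $f$. Beyond convexity their proof settles neither reading, because it treats the Hessian as positive semidefinite.\footnote{For example, Lemma 5 of~\cite{CG} would bound $(\E(p^\top Hp)^2)^{1/2}$ by $2L$ for a standard Gaussian $p$ and a traceless matrix $H$ with eigenvalues $\pm L$. The true value is $L\sqrt{2d}$.} The one-sided class is natural in its own right. It is the class in which the descent lemma of optimization holds, it is closed under mixtures, and it contains the convolution of any distribution with $\Normal(0,I/L)$.

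Under a two-sided Hessian bound, both gradients and parallelism are known to help. With a log-Sobolev inequality and condition number $\kappa$, one can sample in $\kappa\cdot\mathrm{polylog}$ parallel rounds~\cite{ACV} or with $\widetilde O(\kappa d^{1/5})$ queries~\cite{CCLZ}, and subpolynomial dimension dependence has recently been achieved~\cite{OpenAI,Guo}. On the side of lower bounds, Zhou and Suzuki~\cite{ZS} prove that $\Omega(\kappa)$ queries are needed under a log-Sobolev inequality and $\exp(\Omega(\log^{1/3}d))$ under strong log-concavity; see also~\cite{CdD,Serial}. Their $\Omega(\kappa)$ bound hides mass in a cap that a query rarely hits, and such a search can be run in parallel. Lower bounds on rounds are known for log-concave targets~\cite{Dog} and for diffusion samplers with approximate scores~\cite{KW}.

We show that under one-sided smoothness neither gradients nor parallelism help. Random-walk Metropolis (RWM) mixes in $O(Ld\psi^{-2}\log(M/\epsilon))$ steps by the argument of Andrieu, Lee, Power and Wang~\cite{ALPW}. Our main theorem says that every algorithm needs this many \emph{rounds}, up to logarithms. The three factors $d$, $L/\psi^2$ and $\log(M/\epsilon)$ are all necessary, and they multiply. Starting from the mode, the number of rounds is therefore quadratic in the dimension. The theorem refutes the one-sided reading of~\cite{CG} for all algorithms. We complete the picture by proving the two-sided reading up to logarithms, allowing the eigenvalues in the trace to cancel.

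\section{Preliminaries}

This section fixes the Markov chains, the oracle model and the assumptions. The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Ball(x,R)$ for a ball, $\gamma$ for the standard Gaussian measure in the relevant dimension, and $\pi(g)=\int g\,d\pi$.

\subsection{Markov chain basics}

\paragraph{Warm start and mixing time.} A probability measure $\mu_0$ is \emph{$M$-warm} if $\mu_0\le M\mu$. The mixing time $\tmix(\epsilon)$ of a kernel $P$ is the least $n$ with $\tv(\mu_0P^n,\mu)\le\epsilon$. The \emph{lazy} version of $P$ is $(\mathrm{Id}+P)/2$.

\paragraph{RWM and MALA.} From $x$, RWM with scale $\sigma$ proposes a draw from $\Normal(x,\sigma^2I)$. MALA with step-size $\eta$ proposes a draw from $\Normal(x-\eta\nabla f(x),2\eta I)$. Both then apply the Metropolis--Hastings correction.

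\subsection{Parallel algorithm basics}

An algorithm of \emph{width} $B$ works in rounds. In each round it chooses $B$ points from its random seed and the earlier answers, and it receives $f$ and all derivatives of $f$ at these points. At the end it outputs a point. It knows all parameters of the problem and the law of the warm start, and its computation is unrestricted. RWM and MALA have width one.

\subsection{Assumptions on the target density}

Throughout, $f$ is twice continuously differentiable.
\begin{itemize}
\item $f$ is \emph{upper $L$-smooth} if $\nabla^2f\preceq LI$ everywhere. It is \emph{two-sided $L$-smooth} if also $\nabla^2f\succeq-LI$.
\item $\mu$ has \emph{Cheeger coefficient} $\psi$ if $\mu(A_3)\ge\psi\dist(A_1,A_2)\mu(A_1)\mu(A_2)$ for every Borel partition $(A_1,A_2,A_3)$ of $\R^d$. We put $\kappa=L/\psi^2$.
\end{itemize}
For a probability measure $\pi$ with a density, let $\Poi(\pi)$ be the least constant with $\pi(|g-\pi(g)|)\le\Poi(\pi)\,\pi(|\nabla g|)$ for all bounded Lipschitz $g$. Let $\pi^+(A)=\liminf_{t\downarrow0}t^{-1}\pi(\{\dist(\cdot,A)<t\}\setminus A)$. We use four standard facts.
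\begin{itemize}
\item[(I1)] $\pi$ has Cheeger coefficient $1/\Poi(\pi)$. To see this, take $g=\min\{1,\dist(\cdot,A_1)/\dist(A_1,A_2)\}$.
\item[(I2)] If $\pi(A)\le D\pi^+(A)$ whenever $\pi(A)\le\frac12$, then $\Poi(\pi)\le2D$, by the co-area inequality.
\item[(I3)] If $b^{-1}\le d\pi'/d\pi\le b$, then $\Poi(\pi')\le2b^2\Poi(\pi)$.
\item[(I4)] $\Poi(\pi_1\otimes\dots\otimes\pi_k)\le C\max_i\Poi(\pi_i)$, with $C$ independent of $k$ (Bobkov and Houdr\'e~\cite{BH}).
\end{itemize}

\section{Main results}

\begin{theorem}\label{thm:lower}
There is a universal constant $C_0$ such that the following holds. Let $d\ge C_0$, $\kappa=L/\psi^2\ge C_0$, $B\ge1$ and $\Lambda=\log(d\kappa B)$. Let $M\ge16$ and $0<\epsilon\le1/32$ satisfy $\log(M/\epsilon)\le d/\Lambda^{20}$. For every algorithm of width $B$ that uses at most
\[
\frac1{\Lambda^{21}}\cdot\frac{Ld}{\psi^2}\log\frac M\epsilon
\]
rounds, there is an upper $L$-smooth $f\in C^\infty(\R^d)$ such that
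\begin{itemize}
\item $\mu\propto e^{-f}$ has Cheeger coefficient $\psi$ and its unique mode is the origin;
\item $\Normal(0,2I/L)$ is $M$-warm;
\item the law of the output is at total variation distance more than $\epsilon$ from $\mu$.
\end{itemize}
\end{theorem}

Here ``mode'' means global maximizer of the density. The powers of $\Lambda$ are not optimized. For $\kappa$ and $B$ polynomial in $d$, decreasing $M$ and increasing $\epsilon$ extends the bound to all $\log(M/\epsilon)\le d$, at the cost of a further factor $\Lambda^{20}$.

The next theorem gives the matching upper bounds. Part (a) is essentially due to~\cite{ALPW} (see also~\cite{AP}). We include its proof to show that no lower bound on the Hessian is used. When $\trace\nabla^2f\le\Upsilon$ everywhere, with $\Upsilon\ge L$, we put
\[
\ell=\Big\lceil C\log\Big(\frac{2M}{\epsilon}\Big(1+\frac\Upsilon{\psi^2}\Big)\Big)\Big\rceil,\qquad \beta=\log\frac{e\Upsilon}L,
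\]
where $C$ is sufficiently large.

\begin{theorem}\label{thm:rwm}
Let $f$ be upper $L$-smooth, let $\mu$ have Cheeger coefficient $\psi$, and start lazy RWM from an $M$-warm measure.
\begin{itemize}
\item[(a)] With $\sigma^2=1/(Ld)$, we have $\tmix(\epsilon)\le C(1+Ld/\psi^2)\log(2M/\epsilon)$.
\item[(b)] If $\trace\nabla^2f\le\Upsilon$ with $\Upsilon\ge L$, then $\sigma^2=1/(4e\ell^2\Upsilon)$ gives $\tmix(\epsilon)\le C\ell^3(1+\Upsilon/\psi^2)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:mode}
Let $\kappa\ge C_0$ and $B$ be at most polynomial in $d$. Given the mode of an upper $L$-smooth target with Cheeger coefficient $\psi$, the optimal number of rounds of width $B$ for accuracy $1/32$ is $\widetilde\Theta(Ld^2/\psi^2)$.
\end{corollary}

\begin{proof}
For the lower bound take $\log(M/\epsilon)=d/\Lambda^{20}$ in Theorem~\ref{thm:lower}. For the upper bound, Cheeger's inequality bounds the variance of each coordinate by $C/\psi^2$. Gaussians maximize entropy, so the density at the mode $x^*$ is at least $(c\psi)^d$. Since $\mu(x)\ge\mu(x^*)e^{-L|x-x^*|^2/2}$, the measure $\Normal(x^*,I/L)$ is $(C\kappa)^{d/2}$-warm. Apply Theorem~\ref{thm:rwm}(a).
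\end{proof}

The role of the trace is settled as well. If $\max\{L,C_0d\psi^2\}\le\Upsilon\le Ld$, apply Theorem~\ref{thm:lower} with $\Upsilon/d$ in place of $L$. Together with Theorem~\ref{thm:rwm}(b), this shows that the optimal number of rounds at constant $M$ and $\epsilon$ is $\widetilde\Theta(\Upsilon/\psi^2)$, in the range of Theorem~\ref{thm:lower}. This exceeds $(L\Upsilon)^{1/2}/\psi^2$ by a factor of up to $\sqrt d$. A lower bound on the Hessian restores the faster rate.

\begin{theorem}\label{thm:mala}
Let $f$ be two-sided $L$-smooth with $\trace\nabla^2f\le\Upsilon$ and $\Upsilon\ge L$, and let $\mu$ have Cheeger coefficient $\psi$. From an $M$-warm start, lazy MALA with $\eta=c\,\ell^{-3}\beta^{-2}(L\Upsilon)^{-1/2}$ satisfies
\[
\tmix(\epsilon)\le C\ell^4\beta^2\Big(1+\frac{(L\Upsilon)^{1/2}}{\psi^2}\Big).
\]
\end{theorem}

Theorems~\ref{thm:rwm} and~\ref{thm:mala} are proved in Section~\ref{sec:accept}. For Theorem~\ref{thm:lower} we build a mixture whose components are arranged along a hidden layered graph, the \emph{maze}. Neighboring components differ by a random field that the Langevin diffusion forgets in time about $1/d$. A maze with $N\approx\sqrt{\kappa d}$ layers is therefore compatible with the Cheeger coefficient. An algorithm advances by at most one edge per round and cannot tell forward from backward, so it needs about $N^2$ rounds to cross. Finally we place about $\log(M/\epsilon)$ mazes in series, with geometrically varying masses.

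Three ingredients are modeled on earlier ideas. The field is a geometric form of Derrida's random energy model~\cite{Der}. The analysis of the maze follows the glued-trees argument of Childs et al.~\cite{CCD}. Hiding each stage behind the previous one goes back to Nemirovski~\cite{Nem}, and is used for sampling in~\cite{ZS,Dog}.

\subsection{The hard target}

By rescaling we take $L=2$, so the warm start is $\gamma$. Estimates below hold once $C_0$ is large, and $o(1)$ means a quantity that tends to zero uniformly as $C_0\to\infty$. Set
\begin{gather*}
\theta=\Lambda^2,\quad m=\lceil\Lambda^6\rceil,\quad n_0=m^2,\quad n_1=\Big\lfloor\frac d{2m}\Big\rfloor,\quad K=\lceil e^{\Lambda^{3/2}}\rceil,\quad N=8\Big\lfloor\frac{c_0\sqrt{\kappa n_1}}m\Big\rfloor,\\
T=\Big\lfloor\frac{\kappa d}{\Lambda^{20}}\Big\rfloor,\quad s_*=1+\Big\lfloor\log_2\frac M{16}\Big\rfloor,\quad S=s_*+\Big\lfloor\log_2\frac1{32\epsilon}\Big\rfloor,\quad\omega_s=2^{-|s-s_*|}.
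\end{gather*}
The small universal constant $c_0$ is fixed in Section~\ref{sec:iso}. Since $d\ge\Lambda^{20}$,
\[
\Lambda^{12}\le n_0\le n_1\le e^\Lambda,\qquad c\Lambda\le N\le e^\Lambda,\qquad N^2/T\ge c\Lambda^2,\qquad \tfrac1{11}\log\tfrac M\epsilon\le S\le2d/\Lambda^{20}.
\]
Among the coordinates of $z\in\R^d$, reserve $m$ \emph{large blocks} of dimension $n_1$, shared by all stages. For each stage $s=1,\dots,S$, also reserve $m$ \emph{small blocks} of dimension $n_0$. All blocks are disjoint, which is possible because $mn_1+Sm^3\le d$.

\paragraph{Fields.} For $n\in\{n_0,n_1\}$ let $R=\sqrt{n/\theta}$. Let $\Pi$ be a Poisson process on $\Ball(0,3\sqrt n)\subset\R^n$ with intensity $1/\mathrm{vol}\,\Ball(0,R)$. Define
\[
v(x)=\max\Big\{0,\ \max_{u\in\Pi}\tfrac12(R^2-|x-u|^2)\Big\},\qquad h=e^v/Z,\qquad Z=\E e^{v(0)}.
\]
We call $h$ a \emph{field}. The function $\log h$ is $R$-Lipschitz, is at most $R^2/2$, and is constant on $\{|x|\ge4\sqrt n\}$. Moreover $\log h+|x|^2/2$ is convex.

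\paragraph{One stage.} The maze has layers $0,\dots,N$ of $K$ vertices each. Consecutive layers are joined by two independent uniform perfect matchings. Each vertex $a$ outside layer $0$ carries independent fields $h_{a,1},\dots,h_{a,m}$, one on each large block. In layer $0$ we put $h_{a,i}\equiv1$. The stage also has a \emph{key}, which consists of independent fields on its $m$ small blocks.

For $I\subset\{1,\dots,m\}$ let $h_a^I=\prod_{i\in I}h_{a,i}$, and let $\phi^I$ be the corresponding product for the key. We omit $I$ for the full product. The \emph{words} of the stage are the following functions, listed with multiplicity.
\begin{itemize}
\item The \emph{maze words} $h_a^{[1,i]}h_b^{[i+1,m]}$, for each edge, each ordering $(a,b)$ of its ends, and $0\le i\le m$. They form a list $W$ of length $4NK(m+1)$, and each has weight $1/|W|$.
\item The \emph{exit words} $h_a\phi^{[1,i]}$ and $h_a^{[1,i]}\phi$, for $a$ in layer $N$ and $0\le i\le m$. They form a list $W'$ of length $2K(m+1)$, and each has weight $1/|W'|$.
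\item The word $\phi$, with weight $1$.
\end{itemize}
With $\alpha=1/100$, and with $\mathcal E$ ranging over sets of words, let
\[
\rho=1+\sum_w\wt(w)\,w,\qquad \hat\rho=\max_{\mathcal E}\ e^{-\alpha\wt(\mathcal E)}\Big(1+\sum_{w\in\mathcal E}\wt(w)\,w\Big).
\]
Then $e^{-3\alpha}\rho\le\hat\rho\le\rho$. The penalty makes small words invisible: because $1+t\le e^t$,
\begin{equation}\label{eq:omit}
\text{words with $w(z)\le\alpha$ can be left out of the maximum defining $\hat\rho(z)$.}
\end{equation}

\paragraph{The potential.} Take independent stages $\Xi_1,\dots,\Xi_S$, with functions $\phi_s,\rho_s,\hat\rho_s$. Put $k_s=\phi_1\cdots\phi_s$, $k_0=1$, $\rho_{S+1}=1$, and
\[
F_s=k_{s-1}\rho_s\quad(1\le s\le S+1),\qquad F_0(z)=\exp\big(\tfrac12(d/4-|z|^2)_+\big).
\]
The only purpose of $F_0$ is to put the mode at the origin. For $1\le j\le S$ define
\[
U_j=\max\bigg\{\log(\omega_0F_0),\ \max_{1\le i\le j}\Big[\log\sum_{s=1}^i\omega_sk_{s-1}\hat\rho_s-\frac{\alpha i}S\Big]\bigg\},\qquad f_j=\frac{|z|^2}2-U_j*\zeta.
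\]
Here $\zeta$ is a fixed smooth even probability density supported in $\Ball(0,r)$, with $r=\alpha/\sqrt d$. The hard potential is $f=f_S$. Let $\Gamma=8S/\alpha$. The \emph{level} $\lambda(z)$ is the largest $j\in\{1,\dots,S+1\}$ that maximizes $\Gamma^jF_j(z)$.

\begin{lemma}\label{lem:basic}
The function $f$ is smooth and upper $2$-smooth, and its unique minimizer is $0$. If $\lambda(z)\le j\le S$, then $f=f_j$ on $\Ball(z,r)$.
\end{lemma}

\begin{proof}
Consider the positive functions $F$ such that $\log F$ is $\sqrt d$-Lipschitz and $\log F+|z|^2/2$ is convex. This class is closed under maxima and positive linear combinations. It contains $F_0$ and every product of fields on distinct blocks. Hence it contains every $F_s$ and $e^{U_j}$. This gives $\nabla^2f\preceq2I$ and $|U_S*\zeta-U_S|\le\alpha$.

A product of fields on distinct blocks is at most $e^{d/(2\theta)}$, and $\log\omega_0\ge-S$. So $U_S$ is maximal at $0$ and equals $\log(\omega_0F_0)$ on $\{|z|^2\le d/8\}$. Thus $f(z)=f(0)+|z|^2$ for $|z|\le1$, and $f(z)\ge f(0)+\frac12-\alpha$ for $|z|\ge1$.

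Let $l=\lambda(z)\le S$. On $\Ball(z,2r)$ each $F_s$ is within a factor $e^{2\alpha}$ of its value at $z$. On this ball, therefore,
\[
\sum_{s=l+1}^S\omega_sk_{s-1}\hat\rho_s\le e^{7\alpha}\sum_{i\ge1}(2/\Gamma)^i\,\omega_lk_{l-1}\hat\rho_l\le\frac\alpha S\,\omega_lk_{l-1}\hat\rho_l .
\]
So no index $i>l$ improves on $i=l$ in the definition of $U_S$, and $U_S=U_j$ on $\Ball(z,2r)$ for all $j\ge l$.
\end{proof}

The next two lemmas are the core of the argument and are proved in Section~\ref{sec:control}. The first says that the target is admissible. The second says that one stage withstands $T$ rounds.

\begin{lemma}\label{lem:iso}
With probability at least $\frac12$ the following hold: $\mu$ has Cheeger coefficient $\psi$; $\gamma(k_s)=1+o(1)$ and $\gamma(F_s)=4+o(1)$ for $1\le s\le S$; and
\begin{equation}\label{eq:minor}
\frac{d\mu}{d\gamma}\ge\frac1{13}\sum_{s=1}^S\omega_sF_s .
\end{equation}
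\end{lemma}

\begin{lemma}\label{lem:stage}
Consider one random stage. Suppose an algorithm submits $B$ points in each of at most $T$ rounds, receives for each point $z$ the restriction of $\hat\rho$ to $\Ball(z,2r)$, and outputs $z^*$. Then $\E\min\{1,\phi(z^*)\}\le p:=\exp(-\Lambda^{3/2}/2)$.
\end{lemma}

We also use two bounds for a fixed point $z$, which follow from Lemma~\ref{lem:moments} below and the independence of the fields:
\begin{equation}\label{eq:fixed}
\E\rho(z)\le4,\qquad\E\sqrt{\phi(z)}\le e^{-c\Lambda^2}\le\sqrt p .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Treat the output as a query in one extra round. The total number of rounds is then some $T_0\le ST/2$. We claim that
\begin{equation}\label{eq:reach}
\Prob(\text{some query has level }S+1)\le e^{-\Lambda S}.
\end{equation}
A bound exponential in $S$ is needed because $\epsilon$ can be exponentially small.

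Fix the seed, and define the algorithm arbitrarily on inconsistent sequences of answers. Suppose level $S+1$ is reached. The running maximum of the levels, started at $j_0=1$, increases in rounds $t_1<\dots<t_k$ to values $j_1<\dots<j_k=S+1$. Let $b_i$ be the index of a query of level $j_i$ in round $t_i$, and put $t_0=1$. Call $(j_i,t_i,b_i)_{1\le i\le k}$ a \emph{pattern}. There are at most $(1+T_0B)^S$ patterns.

Fix a pattern. Run the algorithm answering rounds $t_{i-1}\le t<t_i$ with $f_{j_{i-1}}$, and let $z_i$ be query $b_i$ of round $t_i$ in this run. Then $z_i$ depends only on $\Xi_1,\dots,\Xi_{j_{i-1}}$. Given the earlier stages, it is computed from $t_i-t_{i-1}$ rounds of access to stage $j_{i-1}$, of the kind allowed in Lemma~\ref{lem:stage}.

If the pattern occurs in the true run, then the two runs agree by Lemma~\ref{lem:basic}. In that case $\lambda(z_i)=j_i$ for each $i$, so
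\[
1\le\Gamma^{j_i-j_{i-1}}\frac{F_{j_i}(z_i)}{F_{j_{i-1}}(z_i)}=\Gamma^{j_i-j_{i-1}}\,\frac{\phi_{j_{i-1}}(z_i)}{\rho_{j_{i-1}}(z_i)}\Big(\prod_{j_{i-1}<s<j_i}\phi_s(z_i)\Big)\rho_{j_i}(z_i).
\]
Multiply these inequalities, use $\phi_s/\rho_s\le\min\{1,\phi_s\}$, and group the factors by stage. This gives $1\le\Gamma^S\prod_{s=1}^SY_s$, where
\[
Y_s=\begin{cases}\phi_s(z_i),&j_{i-1}<s<j_i,\\ \rho_s(z_i)\min\{1,\phi_s(z_{i+1})\},&s=j_i,\end{cases}
\]
and the factor $\rho_s(z_i)$ is omitted for $i=0$.

Each $Y_s$ depends only on $\Xi_1,\dots,\Xi_s$, and in both cases $z_i$ is determined by the stages before $s$. By~\eqref{eq:fixed}, Lemma~\ref{lem:stage} and the Cauchy--Schwarz inequality,
\[
\E\big[\sqrt{Y_s}\mid\Xi_1,\dots,\Xi_{s-1}\big]\le2\sqrt p,
\]
unless $s=j_i$ and $t_{i+1}-t_i>T$. There are at most $S/2$ such exceptional stages, and for them the bound is $2$. By Markov's inequality the pattern has probability at most $(2\Gamma^{1/2}p^{1/4})^S$. Since $T_0B$ and $\Gamma$ are $e^{O(\Lambda)}$, summing over patterns proves~\eqref{eq:reach}.

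Averaging over the seed, we find a realization of the stages for which the conclusions of Lemma~\ref{lem:iso} hold and the output has level $S+1$ with probability at most $2e^{-\Lambda S}<\omega_S/32$. Fix this realization. By~\eqref{eq:minor}, $\mu\ge\omega_1\gamma/13$. As $\omega_1\ge16/M$, the measure $\gamma$ is $M$-warm.

On $\{\lambda=j\}$ we have $k_S=F_{S+1}\le\Gamma^{j-S-1}F_j$. Hence
\[
\int_{\{\lambda\le S\}}k_S\,d\gamma\le\sum_{j=1}^S\Gamma^{j-S-1}\gamma(F_j)\le\frac1{100}.
\]
Since $F_S\ge k_S$, inequality~\eqref{eq:minor} gives $\mu(\lambda=S+1)\ge\omega_S/16$. The total variation distance therefore exceeds $\omega_S/32\ge\epsilon$. The other properties of $f$ are in Lemma~\ref{lem:basic}.\qed

\section{Isoperimetry and information control}\label{sec:control}

Here we prove Lemmas~\ref{lem:iso} and~\ref{lem:stage}. We begin with the results on fields and mazes that they require.

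\subsection{Intermediate results}\label{sec:inter}

Put $q=\exp(-1/(250\theta^2))$ and $\delta=e^{-\theta/50}$. Note that $q^m\le e^{-\Lambda^2/250}$.

\begin{lemma}\label{lem:moments}
We have $1\le Z\le2$. For every $x$, a field satisfies $\E h(x)\le1$, $\E\sqrt{h(x)}\le q$ and $\E(h(x)-e)_+\le e^{1-\theta}$. If $|x|\le2\sqrt n$, then $\E h(x)=1$.
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $F\ge1$ be bounded. Suppose a compactly supported Lipschitz vector field $V$ satisfies $|V|\le CF$ and $\nabla\cdot V-x\cdot V\ge F/4-2$ almost everywhere. Then the probability measure $\nu\propto F\gamma$ has $\Poi(\nu)\le C'$, where $C'$ depends only on $C$.
\end{lemma}

\begin{lemma}\label{lem:regular}
With probability at least $1-\delta$, a field $h$ on $\R^n$ is \emph{regular} in the following sense. We have $|\gamma(h)-1|\le\delta$, the probability measure $\nu\propto h\gamma$ has $\Poi(\nu)\le C$, and every Lipschitz $g:\R^n\to[0,1]$ satisfies
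\begin{equation}\label{eq:fast}
|\nu(g)-\gamma(g)|\le\frac4{\sqrt n}\gamma(|\nabla g|)+2\delta .
\end{equation}
\end{lemma}

The factor $n^{-1/2}$ in~\eqref{eq:fast} is the source of the factor $d$ in Theorem~\ref{thm:lower}.

The last result concerns an \emph{exploration game}. The \emph{name} of a vertex outside layer $0$ consists of its fields and an independent uniform label in $[0,1]$. A player initially knows the names in layer $1$, and the edges between layers $0$ and $1$ count as exposed. In each of $T$ rounds, the player selects at most $J=Bd^2$ vertices known at the start of the round and \emph{expands} them one after another. An expansion exposes the remaining edges at the vertex in uniformly random order and reports the names at their other ends. Layers are not reported.

\begin{lemma}\label{lem:maze}
For every strategy, a vertex of layer $N$ becomes known with probability at most $p/2$.
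\end{lemma}

\subsection{Proof of Lemma~\ref{lem:iso}}\label{sec:iso}

There are $S(NK+1)m=e^{O(\Lambda^{3/2})}$ fields, so all are regular with probability at least $\frac12$. Assume this event. A product of fields on distinct blocks has at most $d$ factors, so its $\gamma$-integral is $1+o(1)$. This gives the values of $\gamma(k_s)$ and $\gamma(F_s)$. Put $D=1+Nm/\sqrt{n_1}$.

\paragraph{One stage, with an additive error.} For a word $w$ let $\nu_w\propto w\gamma$ be the associated probability measure. Include the constant function $1$ as a word of weight $1$, and put $\bar\nu=\frac14\sum_w\wt(w)\nu_w$. By (I4), $\Poi(\nu_w)\le C$ for all $w$. Let $g$ be Lipschitz with values in $[0,1]$.

The measure $\nu$ of a regular field satisfies $\gamma\le3\nu$. So if two words $w,w'$ differ only on one block of dimension $n$, then~\eqref{eq:fast} and Fubini's theorem give
\begin{equation}\label{eq:step}
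|\nu_w(g)-\nu_{w'}(g)|\le Cn^{-1/2}\nu_w(|\nabla g|)+4\delta .
\end{equation}
The first matchings split the vertices into $K$ disjoint paths from layer $0$ to layer $N$, which we call \emph{strands}. Assign a maze word to the strand of the lower end of its edge, and an exit word to the strand of its vertex. Strand $i$ receives lists $W_i$ and $W_i'$ of lengths $|W|/K$ and $|W'|/K$.

The words of a strand include the functions $1$ and $\phi$. They are connected by steps of three kinds: between equal functions, between maze words that differ on one large block, and between exit words that differ on one block. Sum~\eqref{eq:step} along a simple path to the function $1$. Every word $w$ of strand $i$ then satisfies
\[
|\nu_w(g)-\gamma(g)|\le\Delta_i:=\frac C{\sqrt{n_1}}\sum_{w'\in W_i}\nu_{w'}(|\nabla g|)+\frac C{\sqrt{n_0}}\sum_{w'\in W_i'}\nu_{w'}(|\nabla g|)+CNm\delta .
\]
The strands have equal shares of the words and each contains $\phi$. So the weighted average of the left side over all words is at most
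\[
\frac1K\sum_i\Delta_i\le C\Big(\frac{Nm}{\sqrt{n_1}}+\frac m{\sqrt{n_0}}\Big)\bar\nu(|\nabla g|)+CNm\delta .
\]
Together with $\Poi(\nu_w)\le C$ and $n_0=m^2$, this yields
\begin{equation}\label{eq:weak}
\bar\nu(|g-\gamma(g)|)\le CD\,\bar\nu(|\nabla g|)+CNm\delta .
\end{equation}

\paragraph{Removing the error.} Let $\bar\nu(A)\le\frac12$ and $\bar\nu^+(A)<\infty$. The functions $g_t=(1-\dist(\cdot,A)/t)_+$ converge to $\mathbf 1_A$ almost everywhere as $t\downarrow0$, and $\liminf\bar\nu(|\nabla g_t|)\le\bar\nu^+(A)$.

If $\bar\nu(A)\ge1/(8|W|)$, then~\eqref{eq:weak} gives $\bar\nu(A)\le CD\bar\nu^+(A)$, because $Nm|W|\delta=o(1)$. Otherwise $\nu_w(A)\le\frac12$ for every $w$, so $\nu_w(A)\le\lim_t\nu_w(|g_t-\nu_w(g_t)|)$. Averaging the inequalities $\Poi(\nu_w)\le C$ then gives $\bar\nu(A)\le C\bar\nu^+(A)$. By (I2), $\Poi(\bar\nu)\le CD$.

Let $\pi_s\propto F_s\gamma$. The factors of $k_{s-1}$ live on blocks that stage $s$ does not use. So (I3) and (I4) give $\Poi(\pi_s)\le CD$ for $1\le s\le S$.

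\paragraph{The well at the origin.} Let $V=z(F_0-1)/d$. It vanishes outside the ball $A_0=\{|z|^2\le d/4\}$. Inside the ball,
\[
\nabla\cdot V-z\cdot V\ge\tfrac34(F_0-1)-\tfrac14F_0=\tfrac12F_0-\tfrac34 .
\]
Lemma~\ref{lem:drift} gives $\Poi(\pi_0)\le C$. The left side has $\gamma$-integral zero, so $\int_{A_0}F_0\,d\gamma\le\frac32\gamma(A_0)=o(1)$.

\paragraph{Joining the stages.} For $0\le s<S$, the probability measure proportional to $k_s\gamma$ is at most $5\pi_s$ and at most $5\pi_{s+1}$. Hence, for bounded Lipschitz $g$,
\[
|\pi_s(g)-\pi_{s+1}(g)|\le CD\big(\pi_s(|\nabla g|)+\pi_{s+1}(|\nabla g|)\big).
\]
Telescope from each $s$ to $s_*$. The weights decay geometrically away from $s_*$, so exchanging the sums gives
\[
\sum_{s=0}^S\omega_s\pi_s(|g-\pi_{s_*}(g)|)\le CD\sum_{s=0}^S\omega_s\pi_s(|\nabla g|).
\]
Write $\Sigma=\sum_{s=1}^S\omega_sF_s$. By construction,
\[
e^{-5\alpha}\max\{\omega_0F_0,\Sigma\}\le e^{U_S*\zeta}\le e^{\alpha}\max\{\omega_0F_0,\Sigma\}.
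\]
So $\mu$ is within a constant factor of the normalized mixture $\sum_{s=0}^S\omega_s\pi_s$. By (I3), $\Poi(\mu)\le C_1D\le C_1(1+8c_0\sqrt\kappa)$, where $C_1$ does not depend on $c_0$. Take $c_0=1/(32C_1)$ and $C_0\ge16C_1^2$. Then $\Poi(\mu)\le\sqrt\kappa/2\le1/\psi$, and (I1) applies.

Finally, $\omega_0F_0\le\Sigma$ outside $A_0$, and $\sum_s\omega_s\le3$. Hence $\gamma(e^{U_S*\zeta})\le e^\alpha(12+o(1))$. Since $12e^{6\alpha}<13$, inequality~\eqref{eq:minor} follows.\qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Call a vertex $a$ outside layer $0$ \emph{hot} at $z$ if $h_a^I(z)\ge q^{2|I|-2m/3}$ for some nonempty interval $I\subset\{1,\dots,m\}$. Define hotness of the key in the same way. Call either \emph{nearly hot} if the condition holds with the threshold divided by $e^2$. By Lemma~\ref{lem:moments} and Markov's inequality for $\sqrt{h_a^I(z)}$, the probability of being nearly hot at a fixed $z$ is at most
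\[
p_0=em^2q^{m/3}\le e^{-c\Lambda^2}.
\]
Consider a word that is not on an edge touching layer $0$. It is a product of at most two interval products, with at least $m$ fields in total. If none of the vertices or the key involved is hot at $z$, then $w(z)\le q^{2m/3}$. Hence $w\le\alpha$ on $\Ball(z,2r)$, and by~\eqref{eq:omit} the word does not affect the answer at $z$.

\paragraph{Few vertices are hot at once.} Hotness of vertices depends only on the large blocks, and we may project each of them onto $\Ball(0,4\sqrt{n_1})$ without changing any field. The product of these balls has a $d^{-1/2}$-net of size at most $(1+8d)^d$. A vertex that is hot at a point is nearly hot at the closest net point. Different vertices have independent fields. So the probability that more than $d^2$ vertices are hot at some common point is at most $(1+8d)^d(NKp_0)^{d^2}\le e^{-d}$.

\paragraph{Simulation.} A player of the exploration game runs the algorithm as follows. In each round it expands the known vertices that are hot at one of the $B$ queries, stopping after $J$ of them. It then answers with the maximum that defines $\hat\rho$, restricted to maze words on exposed edges. Consider three bad events in this simulated run:
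\begin{enumerate}
\item more than $d^2$ vertices are hot at some common point;
\item the key, or a vertex unknown when the point is submitted, is hot at a query or at the output;
\item a vertex of layer $N$ becomes known.
\end{enumerate}
Given the maze, the random orders and the names revealed so far, the unknown names and the key have their original law. So event 2 has probability at most $(BT+1)(NK+1)p_0$. Event 3 has probability at most $p/2$ by Lemma~\ref{lem:maze}.

If no bad event occurs, every edge with a hot end is exposed, and neither the key nor a vertex of layer $N$ is hot. All answers are then exact, so the simulated run is the true run. Moreover $\phi(z^*)\le q^{4m/3}$. Therefore
\[
\E\min\{1,\phi(z^*)\}\le e^{-d}+(BT+1)(NK+1)p_0+p/2+q^{4m/3}\le p.
\]
This proves the lemma.\qed

\section{Proof of results in Section~\ref{sec:inter}}

We use one Gaussian estimate twice. For independent $x,\xi\sim\gamma$ let $x_t=x\cos t+\xi\sin t$ and $O_tg(x)=\E_\xi g(x_t)$. The operator $O_t$ is self-adjoint on $L^2(\gamma)$. Since $x_t$ and $\dot x_t$ are independent standard Gaussians, integrating $\frac d{dt}g(x_t)$ gives
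\begin{equation}\label{eq:ou}
\gamma(|g-O_tg|)\le t\,\gamma(|\nabla g|).
\end{equation}
In particular $\Poi(\gamma)\le\pi/2$.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For $|x|\le2\sqrt n$, the variable $v(x)$ has the law of $Y=v(0)$. For other $x$ it is stochastically smaller. For $y\ge0$,
\[
\Prob(Y>y)=1-\exp\big(-(1-2y/R^2)_+^{n/2}\big)\le e^{-\theta y}.
\]
This gives every claim except the one about $\sqrt h$. For that one, $\Prob(Y=0)=1/e$ and $\Prob(Y>1/\theta)\ge1-e^{-1/4}\ge\frac15$. Hence $\mathrm{Var}(e^{Y/2})\ge1/(20e\theta^2)$, and
\[
\big(\E\sqrt{h(x)}\big)^2\le1-\frac{\mathrm{Var}(e^{Y/2})}Z\le1-\frac1{40e\theta^2}\le q^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $g_0=|g-\gamma(g)|$. Gaussian integration by parts gives
\[
\tfrac14\gamma(g_0F)-2\gamma(g_0)\le-\gamma(\nabla g_0\cdot V)\le C\gamma(|\nabla g|F).
\]
Also $\gamma(g_0)\le\frac\pi2\gamma(|\nabla g|F)$, since $F\ge1$. Thus $\nu(|g-\nu(g)|)\le2\nu(g_0)\le C'\nu(|\nabla g|)$.
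\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
\emph{Inequality~\eqref{eq:fast}.} Let $\varphi=\min\{h,e\}-1$, so $|\varphi|\le2$, and let $t=2/\sqrt n$. Then
\[
\E\|O_t\varphi\|_{L^2(\gamma)}^2=\E[\varphi(y)\varphi(y')],
\]
where $y,y'$ are copies of $x_t$ with the same $x$ and independent $\xi$. With probability $1-e^{-cn}$ we have $|y|,|y'|\le2\sqrt n$ and $|y-y'|\ge1$. Fix such a pair.

The intersection $\Ball(y,R)\cap\Ball(y',R)$ lies in a ball of radius $(R^2-\frac14)^{1/2}$. So it contains a point of $\Pi$ with probability at most $(1-\frac1{4R^2})^{n/2}\le e^{-\theta/8}$. Deleting the points in the intersection makes $\varphi(y)$ and $\varphi(y')$ independent. Also $|\E\varphi(y)|\le e^{1-\theta}$ by Lemma~\ref{lem:moments}. It follows that $\E\|O_t\varphi\|^2_{L^2(\gamma)}\le Ce^{-\theta/8}$.

The variable $X=\gamma((h-e)_+)+\|O_t\varphi\|_{L^2(\gamma)}$ thus has mean at most $Ce^{-\theta/16}$. So $X\le\delta$ with probability at least $1-\delta/2$. On this event, for $0\le g\le1$, inequality~\eqref{eq:ou} gives
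\[
|\gamma(gh)-\gamma(g)|=\big|\gamma((g-O_tg)\varphi)+\gamma(g\,O_t\varphi)+\gamma(g(h-e)_+)\big|\le2t\,\gamma(|\nabla g|)+\delta .
\]
Taking $g=1$ shows $|\gamma(h)-1|\le\delta$. Hence $|\nu(g)-\gamma(gh)|\le\delta$, and~\eqref{eq:fast} follows.

\emph{A uniform bound on overlaps.} We claim that, with probability at least $1-e^{-n}$, all $x$ and all unit vectors $\xi$ satisfy
\begin{equation}\label{eq:overlap}
\sum_{u\in\Pi\cap\Ball(x,R)}\big(1+\sqrt\theta\,|\xi\cdot(x-u)|\big)\le Cn\log n .
\end{equation}
The sum is empty for $|x|>4\sqrt n$. Take an $(R/n)$-net of $\Ball(0,4\sqrt n)$ and an $n^{-1/2}$-net of the unit sphere. They give at most $e^{Cn\log n}$ pairs $(x',\xi')$. For the closest pair, the sum is at most
\[
X'=\sum_{u\in\Pi\cap\Ball(x',R')}\big(3+\sqrt\theta\,|\xi'\cdot(x'-u)|\big),\qquad R'=R(1+1/n).
\]
The ball $\Ball(x',R')$ contains at most $e$ points on average. A uniform point $u$ of it satisfies $\E e^{a\xi'\cdot(x'-u)}\le e^{a^2R'^2/(2n)}$ for all real $a$. The exponential formula for Poisson sums therefore gives $\E e^{X'}\le C$. Markov's inequality and a union bound prove~\eqref{eq:overlap}.

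\emph{The bound on $\Poi(\nu)$.} Let $v_u=\frac12(R^2-|x-u|^2)$ and
\[
V=\frac1n\sum_{u\in\Pi}a(v_u)(x-u),\qquad a(y)=\begin{cases}0,&y\le0,\\ e\,(e^{\theta y/2}-1)/(e^{\theta/2}-1),&0\le y\le1,\\ e^y,&y\ge1.\end{cases}
\]
We have $0\le a(v_u)\le e^{1+v}$ and $\log n\le\sqrt\theta$. So~\eqref{eq:overlap} gives $|V|\le Ce^v$.

Where $v_u>0$, we have $|x\cdot(x-u)|\le4n/\sqrt\theta\le n/2$ and $|x-u|^2\le n/\theta$. The point $u$ therefore contributes at least $a(v_u)/2-a'(v_u)/\theta$ to $\nabla\cdot V-x\cdot V$. This quantity is at least $e^{v_u}/4$ if $v_u>1$, and it equals $-\frac e2(e^{\theta/2}-1)^{-1}$ if $0<v_u<1$. By~\eqref{eq:overlap} there are at most $Cn\log n=e^{O(\Lambda)}$ negative contributions, so their sum is at least $-1$. Hence, almost everywhere,
\[
\nabla\cdot V-x\cdot V\ge\tfrac14e^v\mathbf 1_{\{v>1\}}-1\ge\tfrac14e^v-2 .
\]
Lemma~\ref{lem:drift} with $F=e^v$ finishes the proof.
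\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maze}]
Sample the matchings as their edges are exposed. The expansions expose at most $4JT\le4e^{3\Lambda}$ edges. A \emph{collision} occurs when a newly exposed edge leads to an already known vertex outside layer $1$. The far end of each new edge is uniform among at least $K-4JT$ vertices. So a collision occurs with probability at most $(4JT)^2/(K-4JT)\le p/4$.

Until a collision, the known vertices outside layer $1$ form a forest, in which the parent of a vertex is the vertex whose expansion revealed it. Its \emph{height} is its layer. Call it \emph{deep} if it or one of its ancestors has height $N/4$.

Define an ideal game with the same rules, except that each newly exposed edge leads to a new vertex, with a fresh name and a height one higher or one lower. Every new vertex has two upward and two downward edges, one of which is the edge to its parent. The only exception is a downward edge from a vertex of height $2$ that is not deep, which is matched into layer $1$ as in the real game. The two games can be coupled to agree until a collision occurs or a deep vertex has height outside $(N/8,3N/8)$. If neither happens, layer $N$ is not reached.

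In the ideal game, the first expansion of a deep vertex always returns three fresh names, and all three children are deep. So the player's view and the ordered forest do not depend on the random orders used at deep vertices. Condition on all other randomness. The deep vertices then form a fixed forest with at most $4JT$ vertices. Its depth is at most $T$, because a round adds at most one generation.

Along a fixed path from a root of this forest, the height increments $\xi_i\in\{\pm1\}$ repeat the previous increment with conditional probability $2/3$. Thus $\xi_i-\xi_{i-1}/3$ are bounded martingale differences, and
\[
\frac23\sum_{i=1}^t\xi_i=\sum_{i=1}^t\Big(\xi_i-\frac{\xi_{i-1}}3\Big)+\frac{\xi_0-\xi_t}3 .
\]
By Azuma's inequality, a given deep vertex has height outside $(N/8,3N/8)$ with probability at most $2e^{-cN^2/T}\le2e^{-c\Lambda^2}$. A union bound over the deep vertices gives at most $p/4$.
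\end{proof}

\section{Acceptance rate control}\label{sec:accept}

It remains to prove the upper bounds. Both use the following form of the conductance argument in~\cite{WSC,CG}.

\begin{lemma}\label{lem:cond}
Let $\mu$ have Cheeger coefficient $\psi$ and let $P$ be $\mu$-reversible. Let $Q$ be a Markov kernel with $\tv(Q(x,\cdot),Q(y,\cdot))\le\frac45$ whenever $|x-y|\le\sigma$. Suppose $P(x,dy)\ge e^{-1}Q(x,dy)$ outside a set $E$ of pairs $(x,y)$ with
\[
(\mu\otimes Q)(E)\le\frac{\epsilon}{320M}\min\{1,\sigma\psi\}.
\]
Then from an $M$-warm start the lazy version of $P$ has $\tmix(\epsilon)\le C(1+(\sigma\psi)^{-2})\log(2M/\epsilon)$.
\end{lemma}

\begin{proof}
Let $s=\epsilon/(2M)<\mu(A)\le\frac12$. Put $A_1=\{x\in A:Q(x,A^c)<\frac1{10}\}$ and $A_2=\{x\notin A:Q(x,A)<\frac1{10}\}$, and let $A_3$ be the rest. Then $\dist(A_1,A_2)\ge\sigma$. Either $\mu(A_3)\ge\mu(A)/2$, or $\mu(A_1)\ge\mu(A)/2$ and $\mu(A_2)\ge\frac14$. In both cases $\mu(A_3)\ge\min\{1,\sigma\psi\}\mu(A)/8$.

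The set $(A\times A^c)\cup(A^c\times A)$ has $\mu\otimes Q$-measure at least $\mu(A_3)/10$, and $E$ removes at most half of this. By reversibility, $\int_AP(x,A^c)\,d\mu\ge c\min\{1,\sigma\psi\}\mu(A)$. So the $s$-conductance $\Phi_s$ of the lazy chain is at least $c\min\{1,\sigma\psi\}$. By~\cite{LS}, the distance after $n$ steps is at most $Ms+M(1-\Phi_s^2/2)^n$.
\end{proof}

Write $G=\nabla f$, and let $\|\cdot\|_k$ be the $L^k$ norm under $\mu$ or under a process started from $\mu$. Lemma 4 of~\cite{CG} gives
\begin{equation}\label{eq:grad}
\|G\|_{2\ell}^2\le\Upsilon+2(\ell-1)L\le2\ell\Upsilon .
\end{equation}
This needs only upper smoothness and the trace bound. Indeed, for a cutoff $0\le\chi\le1$ with $|\nabla\chi|\le t$, integration by parts and H\"older's inequality show that $a=\|\chi G\|_{2\ell}$ satisfies $a^2\le\Upsilon+2(\ell-1)L+2\ell ta$. Now let $\chi\to1$ and $t\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:rwm}]
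(a) Let $\xi\sim\gamma$. If $\xi\cdot G(x)\le0$, then $f(x+\sigma\xi)-f(x)\le|\xi|^2/(2d)$. So the acceptance probability is at least $\frac12e^{-1/2}\ge0.3$ at every $x$. If $f(x)\le f(y)$, any proposal is at least as likely to be accepted from $y$ as from $x$. The two proposal laws differ by at most $|x-y|/(2\sigma)$ in total variation. Hence the transition laws overlap in mass at least $0.2$ when $|x-y|\le\sigma/5$. Apply Lemma~\ref{lem:cond} with $Q=P$, $E=\emptyset$ and distance $\sigma/5$.

(b) Let $Q$ be the proposal kernel and $E=\{(x,y):f(y)>f(x)+1\}$. Put $x_t=x+t\sigma\xi$. If $(x,x_1)\in E$, Jensen's inequality gives
\[
1\le\int_0^1|\sigma\xi\cdot G(x_t)|^{2\ell}\,\mathbf 1_{\{f(x_t)\le f(x)+1\}}\,dt .
\]
On the indicated event $\mu(x)\le e\mu(x_t)$. Changing variables from $x$ to $x_t$ and using~\eqref{eq:grad}, we get $(\mu\otimes Q)(E)\le e(4\ell^2\sigma^2\Upsilon)^\ell=e^{1-\ell}$. Lemma~\ref{lem:cond} applies by the choice of $\ell$.
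\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mala}]
As in~\cite{CLA}, we compare MALA with the diffusion $dX_t=-G(X_t)\,dt+\sqrt2\,dW_t$, where $X_0\sim\mu$. Let $Q_t$ be its semigroup, and let $H_tg(x)=\E g(x+\sqrt2W_t)$. Put $\tau=\frac12(L\Upsilon)^{-1/2}$, so that $2\tau\le1/L$ and $\tau\Upsilon\ge\frac12$.

\emph{Using the signed trace.} The trace bound says that $w=f-H_tf+t\Upsilon$ is nonnegative. Two-sided smoothness gives $\nabla^2w\preceq2LI$. Evaluating $w$ at $x-\nabla w(x)/(2L)$ then shows
\[
|G-H_tG|^2=|\nabla w|^2\le4Lw .
\]
By Jensen's inequality, $\mu(e^{f-H_tf})\le\mu(e^fH_te^{-f})=1$. So $\|w\|_\ell\le t\Upsilon+\ell$. Using the same Brownian motion for both semigroups gives $\|Q_tG-H_tG\|_{2\ell}\le Lt\|G\|_{2\ell}$. With~\eqref{eq:grad}, we obtain
\begin{equation}\label{eq:besov}
\|G-Q_tG\|_{2\ell}\le C\sqrt{\ell L\Upsilon t},\qquad\tau\le t\le1/L .
\end{equation}

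\emph{Increments of the gradient.} For $t\le1/L$ the derivative of the stochastic flow has operator norm at most $e$. The Bismut--Elworthy--Li formula~\cite{EL} therefore gives
\begin{equation}\label{eq:bismut}
|\nabla Q_tg|^2\le\frac4tQ_t|g|^2 .
\end{equation}
Summing over components extends this to vector-valued $g$. For $t\in[\tau,2\tau]$ put $t_j=2^jt$, and let $k\le C\beta$ be the largest index with $t_k\le1/L$. Then
\[
Q_tG=\sum_{j<k}Q_{t_j}(G-Q_{t_j}G)+Q_{t_k}G .
\]
By~\eqref{eq:grad}, \eqref{eq:besov} and~\eqref{eq:bismut}, $\|\nabla Q_tG\|_{2\ell}\le C\beta\sqrt{\ell L\Upsilon}$. For $s\le\tau$, It\^o's formula gives
\[
G(X_s)-G(X_0)=(G-Q_\tau G)(X_s)+\sqrt2\int_0^s\nabla Q_{\tau+s-t}G(X_t)\,dW_t+(Q_{\tau+s}G-G)(X_0).
\]
The Burkholder--Davis--Gundy inequality, whose constant in $L^{2\ell}$ is $C\sqrt\ell$, now yields
\[
\|G(X_s)-G(X_0)\|_{2\ell}\le C\ell\beta\,\tau^{-1/2}.
\]

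\emph{Acceptance.} Let $a(x,y)$ be the MALA proposal density and $b(x,y)$ the density of $Q_\eta$. By Girsanov's theorem, $(a/b)(X_0,X_\eta)=\E[e^{\mathcal R}\mid X_0,X_\eta]$, where
\[
\mathcal R=\frac1{\sqrt2}\int_0^\eta(G(X_s)-G(X_0))\cdot dW_s-\frac14\int_0^\eta|G(X_s)-G(X_0)|^2\,ds .
\]
We have $\|\mathcal R\|_\ell\le C(\ell^3\beta^2\eta/\tau)^{1/2}+C\ell^2\beta^2\eta/\tau\le1/e$ when the constant in $\eta$ is small. By Jensen's and Markov's inequalities, $\{a<b/e\}$ has $\mu\otimes Q_\eta$-measure at most $e^{-\ell}$.

Let $E$ be the union of this set and its image under $(x,y)\mapsto(y,x)$. The diffusion is reversible, so $E$ has measure at most $2e^{-\ell}$. Outside $E$, the density of accepted MALA moves satisfies
\[
\min\Big\{a(x,y),\frac{\mu(y)a(y,x)}{\mu(x)}\Big\}\ge\frac{b(x,y)}e .
\]
By~\eqref{eq:bismut}, $Q_\eta$ meets the overlap condition of Lemma~\ref{lem:cond} with $\sigma=\sqrt\eta/3$. Since $1/\eta\le C\ell^3\Upsilon$, the choice of $\ell$ gives the required bound on the measure of $E$. The theorem follows from Lemma~\ref{lem:cond}.
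\end{proof}

\end{document}
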